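# The exact window of non-normality for the empirical volumetric term of Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of a random curve is estimated from the proportion of sample pairs within a small distance $h$. Let $\phi(h)$ be the mean of this proportion, and let $h$ shrink so that $\phi(h)=n^{-\kappa+o(1)}$. We ask for which $\kappa$ the studentized estimate is asymptotically standard normal for all Gaussian data and all seminorms. This holds exactly when $\kappa$ lies outside the window $(25/16,\,(22+8\sqrt6)/25]$. Inside the window stable limits occur, even for the Brownian bridge in a Besov norm, and they pass to the estimated complexity index. We also obtain the exact consistency threshold and a dimension-free Poisson approximation with the best possible exponent.

**Keywords:** Complexity index, Small ball probability, U-statistics, Stable law, Hypercontractivity.

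## 1 Introduction

Let $X$ be a random element of a semi-metric space. Bongiorno, Goia and Vieu [7] measure its complexity through the volumetric term $\phi$ in the factorization
$$\mathbb P(X\in B(\chi,h))\sim\psi(\chi)\phi(h)\quad (h\to0),\qquad \mathbb E\psi(X)=1. \tag{1}$$
They estimate $\phi(h)$ by the proportion $\phi_n(h)$ of close pairs in a sample and fit a complexity index to $\phi_n$. Their central limit theorem keeps the radii fixed; see [6] for pointwise results and [5] for time series. The index, however, describes the limit $h\to0$, and the simulations in [7] use radii that shrink with $n$. So one may ask: *for Gaussian data, at which radii can the normal approximation be trusted, whatever the covariance and the seminorm?*

For a bounded density in fixed dimension, the number of close pairs is asymptotically normal when its mean diverges, and Poisson when its mean converges [17, 19]. Normal and Poisson limits are also known for homogeneous Poisson points in growing dimension [14, 15]. These results rely on the probability of a ball never being much larger than its average over centres. This fails in infinite dimension, where randomly centred balls have a theory of their own [9].

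We show that consistency and the Poisson limit survive for all Gaussian data. Normality survives except in one window, which we determine exactly. It can fail only when the expected number of close pairs lies roughly between $n^{0.3362}$ and $n^{0.4375}$. Both fewer pairs and more pairs are safe.

The failure is caused by a few central curves with many neighbours. The mechanism is the one found by Ben Arous, Bogachev and Molchanov [2] for sums of random exponentials. The closest result we know is due to Bhattacharjee, Ilienko, Jin and Molchanov [3], who found the succession normal, stable, normal, Poisson for non-Pareto points in a high-dimensional cube. Their analysis concerns one explicit product model. Here the law and the balls are arbitrary, and the task is to find the extremal case. For this we combine a logarithmic Sobolev inequality of Fathi, Indrei and Ledoux [11] with Ehrhard's inequality [10].

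Section 2 fixes the framework. Section 3 treats consistency and Poisson approximation, and Section 4 proves normality outside the window. Section 5 gives the stable limits inside it.

## 2 Estimating the volumetric term at small radii

A *Gaussian model* consists of a Gaussian element $X$ of a separable Banach space $\mathcal F$, a continuous seminorm $\|\cdot\|$ and a radius $h>0$. We take the law $\mu$ of $X$ to be centred with full support, which loses nothing, and we exclude the zero seminorm. We use basic facts on Gaussian measures from [4]. With closed balls, put
$$p(\chi)=\mu(B(\chi,h))\in(0,1),\qquad m_q=\mathbb E\,p(X)^q,\qquad \phi=\phi(h)=m_1,\qquad L=-\log\phi .$$
Thus $p/\phi$ has mean one, as $\psi$ does in (1), but we do not assume that it converges. Inside expectations, $p$ stands for $p(X)$.

Let $X_1,\dots,X_n$ be independent copies of $X$ and let $k(x,y)=\mathbb I_{\{\|x-y\|\le h\}}$. Define
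$$W=\sum_{i<j}k(X_i,X_j)=\binom n2\phi_n(h),\qquad \lambda=\mathbb EW=\binom n2\phi .$$
Let $D_i=\sum_{j\ne i}k(X_i,X_j)$, with average $\bar D$. The studentized estimate is
$$T_n=\frac{W-\lambda}{\hat s},\qquad \hat s^2=\sum_i(D_i-\bar D)^2-W,$$
with $T_n=0$ if $\hat s^2\le0$.

The whole model may depend on $n$. This allows, for instance, a seminorm built on a growing number of principal components. A sequence of models has *exponent* $\kappa\in[0,2]$ if
$$\phi\to0,\qquad n^2\phi\to\infty,\qquad L/\log n\to\kappa .$$
Three constants recur:
$$\alpha_*=2\sqrt6-3\approx1.899,\qquad a=\frac{4\alpha_*}{\alpha_*+3}-\frac{\alpha_*}2=\frac{11}2-2\sqrt6\approx0.601,\qquad \kappa_*=\frac1a=\frac{22+8\sqrt6}{25}\approx1.664 .$$

Put $H(x,y)=k(x,y)-p(x)-p(y)+\phi$ and $H_{ij}=H(X_i,X_j)$. Let $U=\sum_{i<j}H_{ij}$ and $V_i=\sum_{j\ne i}H_{ij}$. Hoeffding's decomposition reads
$$W-\lambda=(n-1)\sum_i(p(X_i)-\phi)+U,\qquad D_i=(n-2)p(X_i)+V_i+(\text{a term free of } i). \tag{2}$$
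The $H_{ij}$, $i<j$, are centred and orthogonal, with $|H|\le2$ and $\mathbb EH_{12}^2=\phi+\phi^2-2m_2\le\phi$.

We write $\Phi$ for the standard normal distribution function and $C$ for absolute constants.

## 3 Weak consistency and Poisson approximation

**Theorem 1** *For every Gaussian model and every $n\ge2$,*
$$\mathbb E\Big(\frac{\phi_n}{\phi}-1\Big)^2\le\frac1\lambda+\frac4{n\phi^{2/5}},\qquad d_{TV}\big(W,\mathrm{Poisson}(\lambda)\big)\le Cn\phi^{a}.$$
*In particular, $\phi_n/\phi\to1$ in probability if and only if $n^2\phi\to\infty$. The exponent $a$ cannot be increased.*

Some assumption on the law is needed. Let $X=0$ with probability $1/n$, let $X$ be standard Gaussian in $\mathbb R^n$ otherwise, and take $h^2=3n/2$. Then $\phi\sim2/n$, and yet $\mathbb P(W=0)\to1/e$.

The proof rests on the following bounds.

**Proposition 1** *For every Gaussian model and every $q\ge1$,*
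$$m_q\le\phi^{4q/(q+3)},\qquad \mathbb E\,[k(X_1,X_2)k(X_2,X_3)k(X_3,X_4)]\le\phi^{19/9}.$$

Ordinary hypercontractivity gives only $m_q\le\phi^{2q/(q+1)}$. The gain comes from the symmetry and convexity of balls.

**Proof of Theorem 1.** One has $\operatorname{Var}W\le\lambda+n(n-1)(n-2)m_2$ and $m_2\le\phi^{8/5}$. This gives the first bound.

For the second, we may assume that $\phi$ is below an absolute constant. Put $t=\sqrt\phi$. Proposition 1 gives $m_{\alpha_*}\le\phi^at^{\alpha_*}$, whence
$$\mathbb P(p>t)\le\phi^a,\qquad \mathbb E[p;p>t]\le\phi^{a+1/2},\qquad \mathbb E[p^2;p\le t]\le\phi^{a+1}.$$
Let $W'$ count the close pairs in which both points satisfy $p\le t$, and write $\mathbb EW'=\lambda'=\binom n2\phi'$. Then
$$\mathbb P(W\ne W')\le n\phi^a,\qquad 0\le\phi-\phi'\le2\phi^{a+1/2}\le\phi/2 .$$

Indicators of disjoint pairs are independent. The Chen–Stein bound [1, Theorem 1.A] therefore bounds $d_{TV}(W',\mathrm{Poisson}(\lambda'))$ by $(B_1+B_2)/\lambda'$. Here $B_1$ sums products of means over intersecting pairs, and $B_2$ sums means of products over distinct intersecting pairs. We have
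$$\frac{B_1+B_2}{\lambda'}\le2n\Big(\phi'+\frac{\mathbb E[p^2;p\le t]}{\phi'}\Big)\le6n\phi^a .$$
By the Hellinger bound, the two Poisson laws are within $\sqrt\lambda-\sqrt{\lambda'}\le(\lambda-\lambda')/\sqrt\lambda\le2n\phi^a$ of each other. The second bound follows.

If $n^2\phi\to\infty$, the first bound tends to zero. If $n^2\phi$ is bounded along a subsequence, then $n\phi^a\to0$ there, so $\mathbb P(W=0)$ stays away from zero. The optimality of $a$ is shown after Theorem 3. ∎

**Proof of Proposition 1.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We use the following case of [11, Theorem 1]. If a centred probability measure $\nu=e^{\varphi}\gamma$ satisfies the Poincaré inequality with constant one, then
$$\int\varphi\,d\nu\le\frac14\int|\nabla\varphi|^2d\nu. \tag{3}$$
By the Brascamp–Lieb inequality [8], the hypotheses hold whenever $\varphi$ is even and concave.

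We insert (3) in Gross's argument [13]. Let $f:\mathbb R^d\to[0,1]$ be even and log-concave with positive integral, and put
$$f_t(x)=\int f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\,d\gamma(y).$$
For $t>0$ this function is smooth, positive, even and, by Prékopa's theorem, log-concave. The Hessian of $\log f_t$ is bounded, which justifies the differentiation below. Fix $r>1$, put $q=q(t)=1+(r-1)e^{4t}$, and let $\nu=e^\varphi\gamma$ be proportional to $f_t^q\gamma$. Then
$$\frac d{dt}\log\|f_t\|_{L^{q}(\gamma)}=\frac{q-1}{q^2}\Big(4\int\varphi\,d\nu-\int|\nabla\varphi|^2d\nu\Big)\le0 .$$
Writing $Qf$ for $f_t$ at $e^{-t}=1/\sqrt2$, we obtain
$$\|Qf\|_q\le\|f\|_{(q+3)/4}. \tag{4}$$

Suppose first that $X=\sum_{j\le d}\xi_je_j$ with $\xi\sim\gamma$. Let $\mathcal K=\{y:\|\sum y_je_j\|\le h/\sqrt2\}$. Then $\gamma(\mathcal K)=\phi$ and $p(X)=Q\mathbb I_{\mathcal K}(\xi)$. So (4) gives the first inequality.

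For the second, let $\xi^{i}$ be the coordinate vector of $X_i$ and set
$$A=\frac{\xi^1-\xi^2}{\sqrt2},\qquad A'=\frac{\xi^3-\xi^4}{\sqrt2},\qquad B=\frac{\xi^3-\xi^2}{\sqrt2},\qquad S=\frac{A+A'}{\sqrt2}.$$
Then $B=(S+S')/\sqrt2$, where $A,A',S'$ are independent with law $\gamma$. The function $f(x)=\mathbb P(A,A'\in\mathcal K\mid S=x)$ is even and log-concave, with mean $\phi^2$. By Hölder's inequality and (4),
$$\mathbb P(A,A',B\in\mathcal K)=\int_{\mathcal K}Qf\,d\gamma\le\phi^{1/3}\|Qf\|_{3/2}\le\phi^{1/3}\|f\|_{9/8}\le\phi^{1/3+16/9}.$$

In general $X=\sum_j\xi_je_j$ almost surely. The distribution function of $\|X_1-X_2\|$ is positive and log-concave on $(0,\infty)$, hence continuous at $h$. So the indicators $k$ of the truncated series converge almost surely. Their conditional means converge in every $L^q$, and both inequalities pass to the limit. ∎

## 4 Asymptotic normality

**Theorem 2** *Let $\kappa\in[0,2]$. The convergence $T_n\to\mathcal N(0,1)$ in law holds for every sequence of Gaussian models with exponent $\kappa$ if and only if*
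$$\kappa\notin\Big(\frac{25}{16},\ \frac{22+8\sqrt6}{25}\Big].$$

Necessity follows from Theorem 3 below. Sufficiency needs two intermediate results. Let $Z$ be standard normal, and define $z_n\sim\sqrt{2\log n}$ by $\Phi(-z_n)=1/n$.

**Proposition 2** *In every Gaussian model, $p(X)$ has the law of $g(Z)$, where $g=\Phi\circ u$ and $u:\mathbb R\to\mathbb R$ is concave and nondecreasing. Let $\rho$ be the right derivative of the concave function $\log g$. For any sequence of models with exponent $\kappa\le25/16$,*
$$\limsup_n\frac{\rho(z_n-1)}{z_n}\le\frac12 .$$

Informally, the largest values among the $p(X_i)$ then have tail index at least two.

**Proposition 3** *Consider Gaussian models with $\phi\to0$ and $n^2\phi\to\infty$. If some sequence $t=t_n>0$ satisfies*
$$n\,\mathbb E[p;p>t]=o(t),\qquad t^2=o\big(\phi+n\operatorname{Var}(p\wedge t)\big), \tag{5}$$
*then $T_n\to\mathcal N(0,1)$ in law.*

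From now on $b_n=g(z_n)$ is the $(1-1/n)$-quantile of $p(X)$. We set $R_n(y)=g(z_n+y/z_n)/b_n$ and $Y=z_n(Z-z_n)$, so that $p(X)/b_n$ has the law of $R_n(Y)$. The density of $Y$, multiplied by $n$, is
$$\omega_n(y)=c_ne^{-y-y^2/(2z_n^2)},\qquad c_n\to1. \tag{6}$$

**Proof of Theorem 2 (sufficiency).** We check (5).

Let $\kappa>\kappa_*$, so that $n\phi^a\to0$. For $t=\varepsilon_n\sqrt\phi$, Proposition 1 gives
$$n\,\mathbb E[p;p>t]/t\le n\,m_{\alpha_*}t^{-\alpha_*}\le n\phi^a\varepsilon_n^{-\alpha_*}.$$
Thus (5) holds if $\varepsilon_n\to0$ slowly enough.

Let $\kappa\le25/16$. By Proposition 2 and concavity, eventually $R_n(y)\le e^{3y/4}$ for all $y\ge0$. Also $\liminf R_n(y)\ge e^{y/2}$ for each $y\le0$. The first fact and (6) give $n\,\mathbb E[p;p>b_n]=O(b_n)$.

Put $v_n=\phi+n\operatorname{Var}(p\wedge b_n)$. We claim that $b_n^2=o(v_n)$. It suffices to consider subsequences on which $b_n^2/\phi$ is bounded away from zero. There $\phi/b_n\to0$, and Fatou's lemma gives
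$$\frac{v_n}{b_n^2}\ge\int_{-\infty}^0\big(R_n(y)-\phi/b_n\big)_+^2\,\omega_n(y)\,dy\longrightarrow\infty .$$
Now take $t=(b_n^2v_n)^{1/4}$. Then $b_n=o(t)$ and $t^2=o(v_n)$. Since $\operatorname{Var}(p\wedge t)\ge\operatorname{Var}(p\wedge b_n)$ for $t\ge b_n$, (5) follows. ∎

**Proof of Proposition 2.** Ehrhard's inequality [10, 4] states that
$$\Phi^{-1}(\mu(E))\ge\vartheta\,\Phi^{-1}(\mu(E_1))+(1-\vartheta)\,\Phi^{-1}(\mu(E_2))$$
for $0<\vartheta<1$ and convex Borel sets of positive measure with $E\supseteq\vartheta E_1+(1-\vartheta)E_2$. We use it twice. The second use is a known rearrangement argument; compare [18].

Applied to balls, it shows that $f=\Phi^{-1}\circ p$ is concave. Put
$$u(z)=\max\{c:\mu(f\ge c)\ge\Phi(-z)\}.$$
Then $u$ is finite and nondecreasing, and $u(Z)$ has the law of $f(X)$. Applied to the convex sets $\{f\ge c\}$, the inequality shows that $u$ is concave. Hence $\log g$ is concave too.

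For $q\ge1$, let $y_q\ge0$ maximize $q\log g(y)-y^2/2$, and put $G_q=-\log g(y_q)$. Optimality gives
$$\rho(y)\le y_q/q\quad(y\ge y_q),\qquad \rho(y)\ge y_q/q\quad(y<y_q). \tag{7}$$
Strong concavity gives $m_q\le e^{-qG_q-y_q^2/2}$. As $m_q\ge\phi^q$, this implies $y_q^2\le2qL$. Monotonicity of $g$ gives $m_r\ge e^{-rG_q}\Phi(-y_q)$. So for fixed $q,r\ge1$, whenever $L\to\infty$,
$$qG_q+\tfrac12y_q^2\le-\log m_q,\qquad rG_q+\tfrac12y_q^2\ge-\log m_r-o(L). \tag{8}$$

Take $q=1<r$, subtract, and apply Proposition 1. This gives $G_1\ge3L/(r+3)-o(L)$. Letting $r\downarrow1$ and using (8) again,
$$G_1\ge(\tfrac34-o(1))L,\qquad y_1^2\le(\tfrac12+o(1))L .$$
Recall the Mills ratio bounds $w\le\Phi'(w)/\Phi(-w)\le w_++1$. With $w_1=-u(y_1)\sim\sqrt{2G_1}$, they give $u'(y_1)w_1\le\rho(y_1)\le y_1$, where $u'$ is the right derivative. Hence
$$u'(y_1)\le1/\sqrt3+o(1).$$

Put $z=z_n-1$, $c=u'(z)$ and $w=-u(z)$. Eventually $z>y_1$, so $0\le c\le1/\sqrt3+o(1)$. Since $u$ lies below its tangent at $z$,
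$$\phi\le\mathbb E\,\Phi\big(-w+c(Z-z)\big)=\Phi\Big(-\frac{w+cz}{\sqrt{1+c^2}}\Big).$$
Therefore $w+cz\le\sqrt{2L(1+c^2)}$. Moreover $\sqrt{2L}/z\to\sqrt\kappa\le5/4$, so
$$\frac{\rho(z)}z\le\frac{c(w_++1)}z\le c\Big(\frac54\sqrt{1+c^2}-c\Big)+o(1).$$
The last function of $c$ is increasing, and it equals $1/2$ at $c=1/\sqrt3$. ∎

**Proof of Proposition 3.** We follow the martingale method of Hall [16].

*Moment bounds.* Let $\mathcal A$ be the operator on $L^2(\mu)$ with kernel $H$, and let $\Gamma(x,y)=\mathbb E[H(x,X)H(y,X)]$. The operator $\mathcal A$ is the compression to centred functions of the operator with kernel $k$. Hence $\operatorname{tr}\mathcal A^4$ is at most the probability that $X_1,\dots,X_4$, in this order, form a cycle of close pairs. By Proposition 1,
$$\|\mathcal A\|^4\le\operatorname{tr}\mathcal A^4=\mathbb E\,\Gamma(X_1,X_2)^2\le\phi^{19/9}=o(\phi^2). \tag{9}$$
Since $\Gamma(x,x)\le2p(x)+2m_2$ and $m_2\le\phi^{8/5}$, we also have
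$$\mathbb EH_{12}^2\sim\phi,\qquad \mathbb E\,\Gamma(X,X)^2\le16m_2,\qquad n^2\phi+n^3m_2=o(\lambda^2). \tag{10}$$

*The numerator.* Put
$$s^2=\lambda+n(n-1)^2\operatorname{Var}(p\wedge t),\qquad \ell=\frac{n-1}s\big(p\wedge t-\mathbb E(p\wedge t)\big).$$
Then $n\mathbb E\ell^2+\lambda/s^2=1$. By (5),
$$\|\ell\|_\infty\to0,\qquad n\mathbb P(p>t)\to0,\qquad n^2\mathbb E(p-t)_+=o(s).$$
So (2) gives $(W-\lambda)/s=\sum_jM_j+o_P(1)$, with martingale differences $M_j=\ell(X_j)+s^{-1}\sum_{i<j}H_{ij}$. Their conditional variances add up to
$$n\mathbb E\ell^2+\frac2s\sum_i(n-i)\mathcal A\ell(X_i)+\frac1{s^2}\sum_i(n-i)\Gamma(X_i,X_i)+\frac2{s^2}\sum_{i<j}(n-j)\Gamma(X_i,X_j).$$
The three random terms have means $0$, $\lambda/s^2+o(1)$ and $0$. Their variances are $O(\|\mathcal A\|^2/\phi)$, $O(n^3m_2/\lambda^2)$ and $O(\operatorname{tr}\mathcal A^4/\phi^2)$. By (9) and (10), the total tends to one in probability. Furthermore
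$$\sum_j\mathbb EM_j^4=O\big(\|\ell\|_\infty^2+(n^2\phi+n^3m_2)/\lambda^2\big)\to0 .$$
The martingale central limit theorem yields $(W-\lambda)/s\to\mathcal N(0,1)$.

*The denominator.* The sums $\sum_i\ell(X_i)$ and $\sum_iV_i/s$ are bounded in $L^2$. So by (2),
$$\frac1{s^2}\sum_i(D_i-\bar D)^2=\sum_i\Big(\frac{n-2}{n-1}\ell(X_i)+\frac{V_i}s\Big)^2+o_P(1).$$
Here $\sum_i\ell(X_i)^2=n\mathbb E\ell^2+o_P(1)$. The cross term $\sum_i\ell(X_i)V_i/s$ is a centred U-statistic with variance $O(\|\mathcal A\|^2/\phi+\|\ell\|_\infty^2)\to0$. Finally,
$$\sum_iV_i^2=2\sum_{i<j}H_{ij}^2+\sum_{i,j,l\text{ distinct}}H_{ij}H_{il}.$$
The first term is $2\lambda(1+o_P(1))$ by (10). In the second moment of the other term, only products in which every index occurs in at least two factors survive. Those with four indices are cycles, with mean $\operatorname{tr}\mathcal A^4$. Those with three indices have mean at most $\mathbb E\,\Gamma(X,X)^2$ by Cauchy–Schwarz. So this term is $o_P(\lambda)$.

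Since $W/\lambda\to1$ in probability, $\hat s^2/s^2=n\mathbb E\ell^2+2\lambda/s^2-\lambda/s^2+o_P(1)=1+o_P(1)$. ∎

## 5 Stable limits

For $1<\alpha<2$, let $S_\alpha$ be the centred stable variable with Lévy measure $\alpha x^{-1-\alpha}dx$ on $(0,\infty)$. We call a sequence of models *$\alpha$-stable* if
$$\frac{W-\lambda}{nb_n}\to S_\alpha\ \text{ in law},\qquad \sqrt\lambda=o(nb_n),\qquad T_n\not\to\mathcal N(0,1).$$

Our functional example is the Brownian bridge, the infinite-dimensional process simulated in [7]. Let $x_j$ be the coefficients of $x\in L^2[0,1]$ in the basis $\sqrt2\sin(\pi jt)$. For $0<\sigma<1/2$, put
$$\|x\|_\sigma^2=\sup_{m\ge1}\ m^{2\sigma-2}\sum_{j\le m}(\pi jx_j)^2 .$$
This is a norm for the Besov space $B^\sigma_{2,\infty}$. For the bridge, the variables $\pi jx_j$ are independent and standard normal. So the bridge lies in the separable subspace on which the expression under the supremum tends to zero.

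**Theorem 3**

*(i) Let $X$ be standard Gaussian in Euclidean $\mathbb R^d$, with $d/\log n\to\infty$. Every choice of radii with exponent $\kappa\in(25/16,\kappa_*)$ gives an $\alpha$-stable sequence, where*
$$\alpha=\frac3{2\sqrt\kappa-1}.$$
*The same holds for some choice of radii with exponent $\kappa_*$.*

*(ii) For the Brownian bridge with the norm $\|\cdot\|_\sigma$, one has $-\log\phi(h)\sim C_\sigma h^{-\beta}$ as $h\to0$, where $C_\sigma>0$ and $\beta=2/(1-2\sigma)$. Let $I\subset(25/16,\kappa_*)$ be compact. If $\sigma$ is close enough to $1/2$, then every choice of radii with exponent $\kappa\in I$ gives an $\alpha$-stable sequence, with $\alpha=\alpha(\sigma,\kappa)\in(\alpha_*,2)$.*

Part (i) completes Theorem 2. It also completes Theorem 1. Indeed, a Poisson bound with exponent $a'>a$ would give $W-\lambda=O_P(\sqrt\lambda)$ for some $\kappa\in(25/16,\kappa_*)$, contradicting (i).

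The limit in (ii) passes to the complexity index. Minimize the cosine dissimilarity of [7] between $\log\phi_n$ and the curves $h^{-\theta}$ on the two-point grid $\{h,2h\}$. The minimizer is
$$\theta_n=\log_2\frac{\log\phi_n(h)}{\log\phi_n(2h)}.$$
Let $\bar\theta_n$ be the same expression with $\phi$ in place of $\phi_n$.

**Corollary 1** *For the stable sequences of Theorem 3(ii), $\bar\theta_n\to\beta$, $\theta_n\to\beta$ in probability, and*
$$\frac{\lambda L\log2}{nb_n}\,(\bar\theta_n-\theta_n)\to S_\alpha\quad\text{in law}.$$

We need two more propositions. The first shows that, thanks to concavity, logarithmic asymptotics of the moments already determine the limit law.

**Proposition 4** *Consider Gaussian models with exponent $\kappa>0$. Assume that $-L^{-1}\log m_q\to F(q)$ for $1<q<2$, where $F$ is differentiable and strictly concave. Put $K(q)=F(q)-qF'(q)$, and let $\alpha\in(1,2)$ satisfy $K(\alpha)=1/\kappa$. Then $b_n=\phi^{F'(\alpha)+o(1)}$. If $b_n/\sqrt\phi\to\infty$, in particular if $F'(\alpha)<1/2$, the sequence is $\alpha$-stable.*

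For the second, let $M_q(d,v)$ be the value of $m_q$ for the standard Gaussian law in Euclidean $\mathbb R^d$ with $h^2=2vd$. Put
$$J_q(v)=\max_{\tau\ge0}\Big\{\frac{q-1}2\log(1+\tau)+\frac12\log\big(1+(q+1)\tau\big)-q\tau v\Big\}.$$

**Proposition 5** *Let $1\le q\le2$. The maximizer $\tau(v)$ and the value $J_q(v)$ are nonincreasing in $v$ and vanish for $v\ge1$. For $0<v\le1$,*
$$0\le-\log M_q(d,v)-dJ_q(v)\le C\big(1+(1-v)\sqrt d\big),\qquad J_q(v)\le C\log^2v .$$
*Moreover $J_q(v)\sim\frac q{q+3}(1-v)^2$ as $v\uparrow1$. For independent standard normal $\xi,\xi'$,*
$$\mathbb E\Big[\mathbb E\big(e^{-\tau(v)[(\xi-\xi')^2-2v]/2}\,\big|\,\xi\big)^q\Big]=e^{-J_q(v)}. \tag{11}$$

**Proof of Theorem 3.** (i) Write $h^2=2vd$. Since $\phi\to0$, eventually $v<1$. From $dJ_1(v)\le L=o(d)$ we get $v\to1$. From $L\to\infty$ and Proposition 5 we get $d(1-v)^2\to\infty$. Hence $-\log m_q\sim d(1-v)^2q/(q+3)$, and Proposition 4 applies with
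$$F_0(q)=\frac{4q}{q+3},\qquad F_0'(q)=\frac{12}{(q+3)^2},\qquad K_0(q)=\frac{4q^2}{(q+3)^2}.$$
The equation $K_0(\alpha)=1/\kappa$ gives the stated $\alpha$. One has $\alpha<2$ exactly when $\kappa>25/16$. One has $F_0'(\alpha)<1/2$ exactly when $\alpha>\alpha_*$, that is, when $\kappa<\kappa_*$.

For the endpoint, take $\kappa_j\uparrow\kappa_*$ inside the window. With the radii for which $\phi=n^{-\kappa_j}$, we have $b_n/\sqrt\phi\ge j$ for all $n\ge n_j$, where the $n_j$ may be taken increasing. Use these radii for $n_j\le n<n_{j+1}$. The resulting sequence has exponent $\kappa_*$ and satisfies $b_n/\sqrt\phi\to\infty$. Proposition 4 applies again.

(ii) Put $\delta=1-2\sigma$. Define $N$ by $(1+\delta)h^2N^\delta=2$, and let $v(x)=(x/N)^\delta$. Let $\eta_j=(\xi_j-\xi_j')^2$, where $\xi_j,\xi'_j$ are the standardized coefficients of two independent bridges. The bridges are within distance $h$ exactly when
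$$\sum_{j\le m}\eta_j\le2\int_0^mv(x)\,dx\qquad\text{for all }m. \tag{12}$$
We claim that, for $1\le q\le2$ and $h\to0$,
$$-\log m_q\sim N\Lambda_\delta(q),\qquad \Lambda_\delta(q)=\int_0^1J_q(x^\delta)\,dx. \tag{13}$$

*Upper bound on $m_q$.* On the event (12), all partial sums of $\eta_j-2v(j)$ are nonpositive. The weights $\tau_j=\tau(v(j))$ are nonincreasing and eventually zero. Summation by parts gives $\sum_j\tau_j(\eta_j-2v(j))\le0$ on this event. By (11) and independence,
$$-\log m_q\ge\sum_jJ_q(v(j))\sim N\Lambda_\delta(q).$$

*Lower bound on $m_q$.* Split the indices into blocks $\{(i-1)^2+1,\dots,i^2\}$. Block $i$ has size $d_i=2i-1$ and first element $a_i=(i-1)^2+1$. Put $a_0=0$ and
$$v_i=\frac1{d_i}\int_{a_{i-1}}^{a_i}v(x)\,dx .$$
Then $v_i=\varepsilon_i(i^2/N)^\delta$, where the $\varepsilon_i>0$ do not depend on $N$ and tend to one. If the sum of the $\eta_j$ over each block $i$ is at most $2d_iv_i$, then (12) holds. Hence $m_q\ge\prod_iM_q(d_i,v_i)$.

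For $v_i\le1$ we use Proposition 5. For $v_i>1$ we use $M_q(d_i,v_i)\ge\mathbb P(\chi^2_{d_i}\le v_id_i)^2$. There are $O(\sqrt N)$ blocks with $v_i\le2$, and each produces an error $O(N^{1/4})$. The other blocks contribute $O(1)$ in total, by Chernoff's bound. Thus
$$-\log m_q\le\sum_id_iJ_q(v_i)+O(N^{3/4}).$$
The sum, divided by $N$, is the integral of a step function that converges pointwise to $J_q(x^\delta)$. It is dominated by the integrable function $J_q(x^\delta\inf_i\varepsilon_i)$. This proves (13), and the case $q=1$ gives the asymptotics of $\phi$.

*The limit $F_\delta=\Lambda_\delta/\Lambda_\delta(1)$.* Fix $v\in(0,1)$. The function $q\mapsto J_q(v)$ is analytic by the implicit function theorem. It is concave, being the limit of $-d^{-1}\log M_q(d,v)$. For $v$ near one it is not affine, by Proposition 5, so it is strictly concave. Therefore $F_\delta$ is strictly concave on $(1,2)$. It is also differentiable there, by monotone convergence of difference quotients.

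As $\delta\to0$, dominated convergence gives
$$\delta^{-2}\Lambda_\delta(q)\to\frac q{q+3}\int_0^1\log^2x\,dx .$$
So $F_\delta\to F_0$ and, by concavity, $F_\delta'\to F_0'$ on $(1,2)$. Choose $\alpha_*<q_1<q_2<2$ with $K_0(q_1)<1/\kappa<K_0(q_2)$ for all $\kappa\in I$. Then $F_0'(q_1)<1/2$. For small $\delta$ these strict inequalities persist with $F_\delta$ in place of $F_0$. Proposition 4 then applies with some $\alpha\in(q_1,q_2)$, for which $F'_\delta(\alpha)<1/2$. ∎

**Proof of Corollary 1.** The limit of $\bar\theta_n$ follows from the asymptotics of $\phi$. Theorem 1 gives $\theta_n-\bar\theta_n\to0$ in probability.

Since $\beta>2$, eventually $\phi(2h)\ge n^{-1/2}$. By Theorem 1 the relative error of $\phi_n(2h)$ is $O_P(n^{-2/5})$. On the other hand, eventually $nb_n/\lambda\ge\lambda^{-1/2}\ge n^{-7/32}$. Expanding the logarithms therefore gives
$$\bar\theta_n-\theta_n=\frac1{L\log2}\Big(\frac{W-\lambda}\lambda+o_P\Big(\frac{nb_n}\lambda\Big)\Big),$$
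and Theorem 3(ii) finishes the proof. ∎

**Proof of Proposition 4.** By (8), $(r-q)G_q\ge(F(r)-F(q)-o(1))L$ for $q,r\in(1,2)$. Let $r$ approach $q$ from both sides, and then use (8) with $r=q$. This gives
$$G_q/L\to F'(q),\qquad y_q^2/(2L)\to K(q).$$
The function $K$ is continuous and strictly increasing, and $z_n^2/(2L)\to K(\alpha)$. So for $q<\alpha<r$, eventually $y_q<z_n-1$ and $z_n+1<y_r$. By monotonicity and (7),
$$G_r\le-\log b_n\le G_q,\qquad y_r/r\le\rho\le y_q/q\quad\text{on }[z_n-1,z_n+1].$$
Letting $q,r\to\alpha$ gives the formula for $b_n$. It also shows that $\rho/z_n\to1/\alpha$ uniformly on that interval. Hence $R_n(y)\to e^{y/\alpha}$ locally uniformly. By concavity,
$$R_n(y)\le e^{y\rho(z_n)/z_n}\qquad\text{for all }y\in\mathbb R. \tag{14}$$

Enlarging the probability space if necessary, write $p(X_i)=g(Z_i)$ with independent standard normal $Z_i$. Put
$$Y_i=z_n(Z_i-z_n),\qquad \zeta_i=\big(n\Phi(-Z_i)\big)^{-1/\alpha},\qquad \Delta_i=p(X_i)/b_n-\zeta_i .$$
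The variables $n^{1/\alpha}\zeta_i$ are independent Pareto variables with tail $x^{-\alpha}$, $x\ge1$. As a function of $y=Y_i$, the variable $\zeta_i$ also converges locally uniformly to $e^{y/\alpha}$. It follows that
$$n\,\mathbb E[\Delta_1^2;Y_1\le0]+n\,\mathbb E[|\Delta_1|;Y_1>0]\to0 .$$
Indeed, the contribution of $|Y_1|\le M$ vanishes for each $M$. The contribution of $|Y_1|>M$ is uniformly small for large $M$, by (6), (14), the Pareto tail and $1/2<1/\alpha<1$. Consequently $\sum_i(\Delta_i-\mathbb E\Delta_i)$ and $\sum_i\Delta_i^2$ tend to zero in probability.

Now suppose $b_n/\sqrt\phi\to\infty$. The means of $U^2$, $\sum_iV_i^2$ and $W$ are all $O(\lambda)=o(n^2b_n^2)$. So (2) gives
$$\frac{W-\lambda}{nb_n}=\sum_i(\zeta_i-\mathbb E\zeta_i)+o_P(1),\qquad \frac{\hat s^2}{n^2b_n^2}=\sum_i(\zeta_i-\bar\zeta)^2+o_P(1).$$
By the classical stable limit theorem, the first sum tends to $S_\alpha$ and the second to a positive $(\alpha/2)$-stable variable. So $T_n$ differs by $o_P(1)$ from Student's statistic of a centred Pareto sample. By [12], Student's statistic is asymptotically standard normal only for laws in the domain of attraction of the normal law. This excludes $\alpha<2$. ∎

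**Proof of Proposition 5.** Two Gaussian integrations give (11). The function maximized in $J_q$ is strictly concave in $\tau$. Near zero it equals
$$q(1-v)\tau-\tfrac14q(q+3)\tau^2+O(\tau^3).$$
So $\tau(v)=0$ for $v\ge1$. For $v\le1$ the first-order condition can be written as
$$\frac1{1+\tau}\Big(1+\frac1{1+(q+1)\tau}\Big)=2v. \tag{15}$$
These facts give the monotonicity, the asymptotics at $v=1$ and the bound $\tau v\le1-v$. In particular $J_q(v)\le\log(1+3/v)$. Together with the behaviour at $v=1$, this gives $J_q(v)\le C\log^2v$.

Let $X,X'$ be independent and standard Gaussian in $\mathbb R^d$. Put $\Xi=|X-X'|^2-2vd$ and $\tau=\tau(v)$. Define a law $\mathbb Q$ by tilting $X$ with the weight $\mathbb E(e^{-\tau\Xi/2}\mid X)^q$, and tilting $X'$ given $X$ with the weight $e^{-\tau\Xi/2}$. By (11),
$$M_q(d,v)=e^{-dJ_q(v)}\,\mathbb E_{\mathbb Q}\Big[\mathbb E_{\mathbb Q}\big(e^{\tau\Xi/2}\mathbb I_{\{\Xi\le0\}}\mid X\big)^q\Big].$$
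The last expectation is at most one.

Under $\mathbb Q$, the coordinates of $X$ are independent centred normal variables with variance $(1+\tau)/(1+(q+1)\tau)$. Given $X$, the vector $X-X'$ is normal with mean $X/(1+\tau)$ and covariance $\mathrm{Id}/(1+\tau)$. By (15), $\Xi$ therefore has the law of $2v(\chi_d^2-d)$. Let $c_0=\inf_d\mathbb P(-\sqrt d\le\chi_d^2-d\le0)$, which is positive. By Jensen's inequality, the last expectation is at least $(c_0e^{-\tau v\sqrt d})^q$. Since $\tau v\le1-v$, the proof is complete. ∎

## 6 Concluding remarks

For Gaussian data and vanishing $\phi$, normal confidence intervals for $\phi(h)$ based on $T_n$ are asymptotically valid whenever the expected number of close pairs is at least $n^{7/16}$. This follows from Theorem 2 by passing to subsequences. No knowledge of the covariance or the seminorm is needed, and the exponent $7/16$ cannot be lowered.

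The window describes the worst case over all Gaussian models, and a particular model may be normal throughout it. The stable regime also emerges slowly: in Theorem 3(i) the stable scale exceeds $\sqrt\lambda$ by a factor of at most $n^{1/32+o(1)}$. Finally, Corollary 1 concerns fluctuations around $\bar\theta_n$. The bias $\bar\theta_n-\beta$ depends on second-order small ball asymptotics, which are not studied here.
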